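# The Complexity of Uniform Designs on Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in multiobjective optimization is to represent a Pareto front by $K$ evenly spread Pareto-optimal points. Zhang et al. (NeurIPS 2024) measure such a design by its fill distance and optimize a max-packing surrogate, but leave open whether either criterion can be optimized with a guarantee. For every fixed number $m\ge3$ of objectives, we determine up to logarithmic factors how many scalarized subproblems a near-optimal fill distance requires. The front may be disconnected, degenerate or discrete.

If trade-off rates are at most $\kappa$, the answer is $K\kappa^{m-2}$. Without such a bound, no budget depending only on $K$ suffices. For three-objective linear programs it is even NP-hard to beat the approximation ratio of a single arbitrary Pareto point. One random augmentation coefficient removes this obstruction for every problem. The answer then becomes $K^{m-1}$ for methods that adjust only preferences, and $K^{m-2}$ for arbitrary scalarizations, while near-optimal max-packing needs only near-linearly many subproblems.

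## 1 Introduction

A multiobjective optimization problem (MOP) has the form

$$\min_{x\in\mathcal X} f(x)=(f_1(x),\dots,f_m(x)).\tag{1}$$

We assume only that $\mathcal Y=f(\mathcal X)$ is a nonempty compact subset of $[0,1]^m$. A vector $y'$ *dominates* $y$ if $y'\le y$ and $y'\ne y$. The undominated points of $\mathcal Y$ are the *Pareto objectives*, and they form the Pareto front (PF) $\mathcal T$.

Zhang et al. [23] formalize a good size-$K$ representation as a set of $K$ Pareto objectives with small *fill distance* (FD), that is, small covering radius. They prove that on a compact connected PF, an exact max-packing design has FD within a factor 4 of the minimum. Their method, UMOD, seeks that design by repeatedly solving Tchebycheff subproblems and adjusting the preferences. It is not known to find the design, and they list disconnected, discrete and constrained problems as open directions.

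The underlying question is whether any method can compute a near-optimal design of an unknown PF, and at what cost. A Tchebycheff solve can return a Pareto objective far from the requested direction, so it is already difficult to decide whether a given region meets the PF. Our contributions are as follows.

1. **An optimal algorithm for fronts of any shape.** With trade-offs bounded by $\kappa$, a $(1+\tau)$-optimal design takes $\tilde\Theta(K\kappa^{m-2})$ solves (Theorem 3). The same algorithm gives asymptotically uniform designs with $\tilde O(K)$ solves for a broad class of PFs, including infinite semialgebraic fronts of any dimension (Corollary 4).
2. **An exact hardness threshold.** For linear programs with three objectives, the best polynomial-time approximation ratio for FD is $2K$ unless P = NP (Theorem 5).
3. **Tight bounds with no assumption on the MOP.** After a small random augmentation of the objectives, FD costs $\tilde\Theta(K^{m-1})$ solves if only preferences are adjusted. Varying the augmentation too lowers this to $\tilde\Theta(K^{m-2})$, which is optimal among all scalarizations (Theorem 6). Max-packing costs only $\tilde O(K)$ (Theorem 7).

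**Notations.** Distances are Euclidean and vector inequalities are componentwise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, and $\bar y=\frac1m\sum_i y_i$. The number $m\ge3$ is fixed, $K\ge2$, and $\tau,\varepsilon\in(0,1]$. Constants may depend on $m$. The symbol $\tilde O$ also hides powers of $1/\tau$ and of logarithms of the parameters.

## 2 Related works

### 2.1 Methods that spread Pareto objectives

Sayın [18] introduced FD and separation for PFs under the names coverage error and uniformity. Procedures with coverage guarantees exploit polyhedral structure [19], subdivide boxes [13], or solve bilevel programs to search a region for Pareto objectives [11]. To our knowledge, none bounds the number of ordinary scalarizations needed for a near-optimal design of exact Pareto objectives when $m\ge3$.

Among preference adjustment methods, SURF [8] treats two objectives. SURFACE [9] proves convergence to a target distribution for general $m$ and allows inexact solves. Its analysis needs a smooth bi-Lipschitz map from preferences to the represented patch, which excludes disconnected and degenerate fronts.

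### 2.2 Approximation and enumeration by dominance

Approximate Pareto sets in the sense of $\varepsilon$-dominance are tractable for linear programs with any fixed $m$ [17]. They need not cover the PF in distance, and FD lies outside the dominance-based theory of quality measures [21]. Finite PFs can be enumerated using local upper bounds [3, 12], at a cost that depends on the size of the whole front. Our probe applies local upper bounds on a grid. Hiding one point among similar decoys has precedents in three-objective impossibility results for $\varepsilon$-dominance, such as [7, Section 5.4].

### 2.3 Perturbation and hardness

The augmentation below is that of Kaliszewski's modified Tchebycheff metric [10]. Randomizing it gives a smoothed analysis [20] with a single random parameter. Our hardness proof combines the parabola encoding of Matsui [14] with Yarotsky's approximation of the square [22]. The closest hardness result we know concerns bilevel linear programs with one upper-level variable [16].

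## 3 The cost of uniform designs

### 3.1 Designs and solves

**Definition 1 (Designs and nets).** A *design* in a bounded set $P$ is a $K$-tuple $\mathbb Y$ of points of $P$, with repetitions allowed. Its separation $\operatorname{sep}(\mathbb Y)$ is the least distance between two entries. Put

$$\mathrm{FD}(\mathbb S;P)=\sup_{y\in P}\operatorname{dist}(y,\mathbb S),\qquad d^{\rm FD}(P)=\inf_{\mathbb Y}\mathrm{FD}(\mathbb Y;P),\qquad d^{\rm Pack}(P)=\sup_{\mathbb Y}\operatorname{sep}(\mathbb Y).$$

A design in $P$ is *$(a,\varepsilon)$-accurate* if $\mathrm{FD}(\mathbb Y;P)\le a(d^{\rm FD}(P)+\varepsilon)$. A finite set $\mathbb S\subseteq P$ is a *$(\tau,\varepsilon)$-net* if $\mathrm{FD}(\mathbb S;P)\le\tau d^{\rm FD}(P)+\varepsilon$.

For $r>d^{\rm Pack}(P)$, a maximal $r$-separated subset of $P$ has fewer than $K$ points and covers $P$ with radius $r$. Hence $d^{\rm FD}\le d^{\rm Pack}$.

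A net contains near-optimal designs for both criteria. Let $\mathbb S\subseteq P$ be finite with $\mathrm{FD}(\mathbb S;P)\le r$. Among designs in $\mathbb S$, let $\mathbb Y$ minimize $\mathrm{FD}(\cdot;\mathbb S)$ and let $\mathbb Y'$ maximize separation. Moving the points of any design in $P$ to their nearest neighbors in $\mathbb S$ shows that

$$\mathrm{FD}(\mathbb Y;P)\le d^{\rm FD}(P)+2r,\qquad \operatorname{sep}(\mathbb Y')\ge d^{\rm Pack}(P)-2r.\tag{2}$$

The second inequality does not need $\mathbb S\subseteq P$. Thus a $(\tau/2,\varepsilon/2)$-net yields a $(1+\tau,\varepsilon)$-accurate design with no further solves. If selection must also be fast, farthest-point traversal [5] gives FD at most $2d^{\rm FD}(P)+r$ in time $O(K|\mathbb S|)$.

Following Geoffrion [4], call $y\in\mathcal Y$ *$\kappa$-proper*, for $\kappa\ge1$, if

$$\max_i(y_i-y_i')\le\kappa\max_i(y_i'-y_i)\qquad\text{for all }y'\in\mathcal Y.$$

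These points form a compact set $\mathcal T^\kappa\subseteq\mathcal T$. Define the *augmentation*

$$A_sy=y+(e^s-1)\bar y\,\mathbf 1,\qquad\text{so that }A_sA_{s'}=A_{s+s'}.$$

Say that $y'$ *$s$-dominates* $y$ if $A_sy'$ dominates $A_sy$. For $s\ge0$, let $\mathcal T_s$ be the set of points of $\mathcal Y$ that no point of $\mathcal Y$ $s$-dominates. This is the PF of $A_sf$ in the original coordinates, and $\mathcal T_0=\mathcal T$.

**Definition 2 (Solves).** An algorithm accesses $\mathcal Y$ only through *solves*. It chooses a lower semicontinuous $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $g$ over $\mathcal Y$. Ties are broken by least coordinate sum, then lexicographically. A solve is *$s$-compliant* if $g$ is a nondecreasing function of $A_sy$. A *Tchebycheff solve at $s$* uses

$$g(y)=\max_i\frac{(A_sy)_i+1}{\lambda_i},\qquad\lambda>0.\tag{3}$$

For $s=0$, Equation (3) is the subproblem of [23] with reference point $-\mathbf 1$. Each solve returns the first point of $\mathcal Y$ in a total order that does not depend on $\mathcal Y$. In an $s$-compliant order, a point precedes all points that it $s$-dominates, so the answer lies in $\mathcal T_s$.

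### 3.2 Fronts with bounded trade-offs

**Theorem 3 (Complexity in terms of trade-offs).**

1. *For every $\mathcal Y$ and $\kappa\ge1$, a deterministic algorithm uses*
$$O\big(K\kappa^{m-2}\,\tau^{-m}\log(2\kappa)\log(2/\varepsilon)\big)$$
*Tchebycheff solves at $0$ and returns $\mathbb S\subseteq\mathcal T$ with $\mathrm{FD}(\mathbb S;\mathcal T^\kappa)\le\tau d^{\rm FD}(\mathcal T)+\varepsilon$. If $\mathcal T=\mathcal T^\kappa$, this is a $(\tau,\varepsilon)$-net of $\mathcal T$.*
2. *Fix $a\ge1$, and let $K$ and $\kappa$ be sufficiently large. Suppose a randomized algorithm, using at most $q$ arbitrary solves, returns an $(a,1/K)$-accurate design with probability at least $1/2$ whenever $\mathcal T$ is connected and $\mathcal T=\mathcal T^\kappa$. Then $q=\Omega_a(K\kappa^{m-2})$.*

Letting $\kappa\to\infty$ shows that no budget depending only on $K$ guarantees a constant factor, even on compact connected PFs. Uniformity in the limit needs much less than a global trade-off bound. Below, $\mathcal H^d$ denotes Hausdorff measure.

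**Corollary 4 (Asymptotic uniformity at near-linear cost).** *Let $1\le d<m$. Suppose that the closure $\overline{\mathcal T}$ is a Lipschitz image of a bounded subset of $\mathbb R^d$, that $\mathcal H^d(\overline{\mathcal T})>0$, and that $\mathcal H^d$-almost every point of $\overline{\mathcal T}$ lies in $\bigcup_\kappa\mathcal T^\kappa$. Then $K(\log K)^{O(1)}$ Tchebycheff solves produce designs in $\mathcal T$ whose empirical distributions converge weakly to normalized $\mathcal H^d$ on $\overline{\mathcal T}$. The algorithm does not need to know $d$.*

**Remark.** The hypotheses hold whenever $\mathcal Y$ is semialgebraic and $\mathcal T$ is infinite (Appendix A.2). The corollary is an algorithmic counterpart of [23, Theorem 6].

### 3.3 Hardness for three linear objectives

The obstruction persists when the problem is given explicitly.

**Theorem 5 (Approximation threshold).** *Fix $K$, and consider three linear objectives over a rational polytope. Any single Pareto objective has FD at most $2K\,d^{\rm FD}(\mathcal T)$. For each fixed $1\le a<2K$, it is NP-hard to find a design in $\mathcal T$ with FD at most $a\,d^{\rm FD}(\mathcal T)$. For each fixed $a\ge1$, it is NP-hard to find one with separation at least $d^{\rm Pack}(\mathcal T)/a$.*

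### 3.4 Arbitrary fronts under a random augmentation

Let $0<\sigma\le1/3$ and $0<\delta\le1/8$. After $\mathcal Y$ is fixed, draw $t$ uniformly from $[\sigma,2\sigma]$ and reveal it to the algorithm. The target is now $\mathcal T_t$. Lemma 8 below gives

$$\mathcal T^{1/(3\sigma)}\subseteq\mathcal T_t\subseteq\mathcal T.$$

So all outputs are exact Pareto objectives of (1), and only points with steep trade-offs leave the target.

**Theorem 6 (Smoothed complexity of FD).** *For every $\mathcal Y$, the following hold.*

1. *With probability at least $1-\delta$, a $(\tau,\varepsilon)$-net of $\mathcal T_t$ can be found using $\tilde O\big(K\,(K/\delta\sigma)^{m-2}\big)$ Tchebycheff solves, all at $t$.*
2. *An algorithm using Tchebycheff solves at values in $[0,t]$ halts almost surely, and its output is always a $(\tau,\varepsilon)$-net of $\mathcal T_t$. With probability at least $1-\delta$ it uses $\tilde O\big((K/\delta\sigma)^{m-2}\big)$ solves.*

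*Conversely, fix $a\ge1$ and let $K$ be sufficiently large. Suppose that, for every $\mathcal Y$, a randomized algorithm returns an $(a,1/K)$-accurate design in $\mathcal T_t$ within $q$ solves with probability at least $1-\delta$. Then $q=\Omega_a\big((K/\delta\sigma)^{m-2}\big)$. If all its solves are $t$-compliant, then $q=\Omega_a\big(K\,(K/\delta\sigma)^{m-2}\big)$.*

**Remark.** For three objectives, any method that only adjusts the Tchebycheff preferences of the augmented problem needs order $K^2$ solves in the worst case. Varying the augmentation as well gives a certified design with near-linearly many.

**Theorem 7 (Smoothed cost of max-packing).** *For every $\mathcal Y$, using $\tilde O\big(K(\delta\sigma)^{-(m-2)}\big)$ Tchebycheff solves at $t$, one can find a design in $\mathcal T_t$ whose separation is at least $(1-3\tau)d^{\rm Pack}(\mathcal T_t)-3\varepsilon$ with probability at least $1-\delta$.*

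**Remark.** Theorems 6 and 7 give a precise sense in which the surrogate of [23] is easier than FD. They also limit its use on general PFs: after a near-optimal packing is found, a constant-factor FD guarantee can still require polynomially more solves.

## 4 Efficient computation of a size-$K$ uniform set

Set

$$\Lambda=4\sqrt m,\qquad N=K(8\Lambda/\tau)^m,\qquad L=\lceil\log_2(2\Lambda/\varepsilon)\rceil.$$

A *cube of level $\ell$* is a closed dyadic subcube of $[0,1]^m$ with side $h=2^{-\ell}$. The lemmas of this section are proved in Appendix A.1.

**Lemma 8 (Augmentation and trade-offs).** *Let $s\ge0$ and $0<\gamma\le1$. If $y\in\mathcal T_{s+\gamma}$, then $A_sy$ is $(2m/\gamma)$-proper in $A_s\mathcal Y$. In particular, $\mathcal T_s$ decreases with $s$. If $(e^s-1)\kappa<1$, then $\mathcal T^\kappa\subseteq\mathcal T_s$.*

The main tool searches a cube for Pareto objectives. It works on a grid of about $\kappa^m$ points, but queries only about $\kappa^{m-2}$ of them.

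**Lemma 9 (Probe).** *Let $Q$ be a cube of side $h$, let $0\le s\le2/3$, and let $\kappa\ge1$. Using $O(\kappa^{m-2}\log(2\kappa))$ Tchebycheff solves at $s$, a procedure $\mathrm{Probe}(Q,s,\kappa)$ does one of the following.*

- *It returns a point of $\mathcal T_s$ within $\Lambda h$ of every point of $Q$.*
- *It answers "empty", and then $A_sQ$ contains no $\kappa$-proper point of $A_s\mathcal Y$.*

Together, the two lemmas give

$$\mathrm{Probe}(Q,s,2m/\gamma)=\text{“empty”}\quad\Longrightarrow\quad Q\cap\mathcal T_{s+\gamma}=\emptyset.\tag{4}$$

Let the target $P$ be $\mathcal T$ or $\mathcal T_t$. A *test* takes a cube $Q$ of side $h$. It answers "empty" or returns a *witness*, meaning a point of $P$ within $2\Lambda h$ of every point of $Q$.

**Algorithm 1 (Refinement).**

1. Retain the cube of level 0. Obtain a point of $P$ by one solve and use it as the witness.
2. For $\ell=1,\dots,L$, test every child of the retained cubes of level $\ell-1$. Retain the children that yield a witness. Stop early if more than $N$ cubes of level $\ell$ are retained once that level is complete.
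3. Return the set $\mathbb S$ of all witnesses.

**Lemma 10 (Refinement).** *Algorithm 1 makes at most $2^mNL$ tests. If $P'\subseteq P$ meets no cube declared empty, then $\mathrm{FD}(\mathbb S;P')\le\tau d^{\rm FD}(P)+\varepsilon$.*

A single probe may wrongly discard a cube that meets $\mathcal T_t$. The next test never does.

**Algorithm 2 (Certified test of $Q$ for $\mathcal T_t$).** For $\gamma=\sigma,\sigma/2,\sigma/4,\dots$, perform the following round.

1. Run $\mathrm{Probe}(Q,t-\gamma,2m/\gamma)$. If it answers "empty", answer "empty" and stop.
2. Otherwise let $Q'$ be a cube of the same level that contains the returned point. Run $\mathrm{Probe}(Q',t,2m/\gamma)$. If it returns a point, return that point and stop.

## 5 Conclusions and further works

**Conclusions.** For three or more objectives, the cost of a uniform design is controlled by trade-off rates. Connectedness alone gives no bound, while bounded trade-offs give a near-linear bound for every shape of front. One random augmentation yields polynomial bounds for all problems, with exponents that are optimal in $K$, $\delta$ and $\sigma$.

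**Limitations and future works.** The upper bounds count exact global solves, and their constants grow at least exponentially with $m$. The optimal subset selection in (2) needs no solves but may take exponential time. The set $\mathcal T_t$ can omit distant parts of $\mathcal T$ with steep trade-offs; Theorems 3 and 5 show that some such concession is necessary. Tight bounds for inexact solves and for convex problems remain open.

## A Complete proofs of theoretical results

### A.1 Probing and refinement

*Proof of Lemma 8.* Let $y\in\mathcal T_{s+\gamma}$ and $y'\in\mathcal Y\setminus\{y\}$. Put $v=A_s(y'-y)$ and $\mu=\max_i v_i$. The vector $A_\gamma v$ has a positive coordinate, so $\mu+(e^\gamma-1)\bar v>0$. Since $\bar v\le\mu$, this gives $\mu>0$ and $\bar v>-\mu/\gamma$. Hence

$$-v_i=-m\bar v+\sum_{j\ne i}v_j\le m\mu/\gamma+(m-1)\mu\le 2m\mu/\gamma.$$

Proper points are undominated, so $\mathcal T_{s+\gamma}\subseteq\mathcal T_s$.

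For the last claim, let $y\in\mathcal T^\kappa$ and $v=y'-y\ne0$. Then $\mu=\max_i v_i>0$ and $\bar v\ge-\kappa\mu$. Thus $\mu+(e^s-1)\bar v>0$, and $y'$ does not $s$-dominate $y$. ∎

For a grid point $u$, let $u^{[i]}$ denote $u$ with its $i$th coordinate replaced by zero.

**Lemma 11.** *Let $n\ge2$ and let $F:\{0,\dots,n\}^m\to\{0,1\}$ be nondecreasing. Put*

$$U=\{u:F(u^{[i]})=0\text{ for all }i\}.$$

*With $O(n^{m-2}\log n)$ evaluations of $F$, one can find $u\in U$ with $F(u)=1$ or decide that none exists.*

*Proof.* Each face $\{u_i=0\}$ is a union of $(n+1)^{m-2}$ parallel grid lines. Binary search on these lines determines $F$ on all $m$ faces, and hence determines $U$. By monotonicity it remains to evaluate $F$ at the maximal elements of $U$. We show that there are at most $m(n+1)^{m-2}$ of them.

Two maximal elements cannot differ in exactly one coordinate. So at most $(n+1)^{m-2}$ have $u_1=n$.

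Let $u$ be maximal with $u_1<n$. Then $F((u+e_1)^{[i]})=1$ for some $i$. Since $F(u^{[i]})=0$, we have $i\ne1$. Thus $u_1$ is the unique position where $F$ switches value along a line in the face $\{u_i=0\}$. That line is determined by $i$ and the $m-2$ coordinates of $u$ other than $1$ and $i$. These data determine $u_1$, and maximality then determines $u_i$. This case contributes at most $(m-1)(n+1)^{m-2}$ elements. ∎

*Proof of Lemma 9.* Put $Z=A_s\mathcal Y\subseteq[0,\infty)^m$. One solve decides whether $Z$ has a point $z\le q$, for any given vector $q$. Indeed, the answer is no if $q\not\ge0$. Otherwise use (3) with $\lambda=q+\mathbf 1$. The returned point $y\in\mathcal T_s$ satisfies $A_sy\le q$ exactly when the answer is yes.

Let $b$ be the image under $A_s$ of the lower corner of $Q$. The matrix $A_s$ is nonnegative with row sums $e^s\le2$, so $A_sQ\subseteq b+[0,2h]^m$. Set

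$$p=\lfloor\kappa\rfloor+1,\qquad\eta=2h/p,\qquad q(u)=b-2h\mathbf 1+\eta u\quad\text{for }u\in\{0,\dots,2p\}^m.$$

Let $F(u)=1$ exactly when $Z$ has a point $z\le q(u)$, and apply Lemma 11.

Suppose it finds $u\in U$ with $F(u)=1$. Return the corresponding $y\in\mathcal T_s$. We have $A_sy\le q(u)\le b+2h\mathbf 1$. Also $(A_sy)_i>b_i-2h$ for every $i$, because otherwise $A_sy\le q(u^{[i]})$. So $A_sy$ is within $4\sqrt m\,h$ of every point of $A_sQ$. The matrix $A_s^{-1}$ is symmetric with eigenvalues $1$ and $e^{-s}$, so it does not increase distances. This gives the first alternative.

Otherwise answer "empty". To justify this, suppose $z\in A_sQ$ is $\kappa$-proper in $Z$. Choose $u$ with $z\le q(u)\le z+\eta\mathbf 1$. Then $F(u)=1$, so $u\notin U$, and $F(u^{[i]})=1$ for some $i$. Hence some $z'\in Z$ satisfies $z'\le z+\eta\mathbf 1$ and $z_i-z_i'\ge2h>\kappa\eta$. This contradicts properness. ∎

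*Proof of Lemma 10.* At most $N$ cubes are subdivided per level, which bounds the number of tests. Let $h$ be the side length at the last level. By induction, every point of $P'$ lies in a retained cube of each level. So $\mathrm{FD}(\mathbb S;P')\le2\Lambda h$.

If the last level is $L$, then $2\Lambda h\le\varepsilon$. Otherwise more than $N$ cubes were retained at that level. Suppose $\tau d^{\rm FD}(P)<2\Lambda h$. Then $K$ balls of radius $2\Lambda h/\tau$ cover $P$, and the concentric balls of radius $4\Lambda h/\tau$ contain all those cubes. By volume there are at most $K(8\Lambda/\tau)^m=N$ of them, a contradiction. Hence $2\Lambda h\le\tau d^{\rm FD}(P)$. ∎

### A.2 Upper bounds for the original front

*Proof of Theorem 3(1).* Run Algorithm 1 with the test $\mathrm{Probe}(Q,0,\kappa)$. Apply Lemma 10 with $P=\mathcal T$ and $P'=\mathcal T^\kappa$, and multiply the number of tests by the cost in Lemma 9. ∎

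*Proof of Corollary 4.* We use the following result of [2]. There is $C_d>0$ such that every nonempty compact set $X$ that is a Lipschitz image of a bounded subset of $\mathbb R^d$ satisfies

$$\lim_{K\to\infty}K^{1/d}d^{\rm Pack}(X)=C_d\,\mathcal H^d(X)^{1/d}.\tag{5}$$

It applies to every nonempty closed subset of $\overline{\mathcal T}$.

For $K\ge3$, use Theorem 3(1) with $\kappa=1/\tau=\ln K$ and $\varepsilon=K^{-2}$. Let $\mathbb Y_K$ be a design of largest separation in $\mathbb S$. By (5) and $d^{\rm FD}\le d^{\rm Pack}$, we have $\tau d^{\rm FD}(\mathcal T)+\varepsilon=o(K^{-1/d})$. So for each fixed large $\kappa_0$, Equation (2) gives

$$\operatorname{sep}(\mathbb Y_K)\ge d^{\rm Pack}(\mathcal T^{\kappa_0})-o(K^{-1/d}).$$

Applying (5) and letting $\kappa_0\to\infty$, we obtain

$$\liminf_K K^{1/d}\operatorname{sep}(\mathbb Y_K)\ge C_d\,\mathcal H^d(\overline{\mathcal T})^{1/d}.$$

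Suppose a closed set $X\subseteq\overline{\mathcal T}$ contains at least $pK$ points of $\mathbb Y_K$ for infinitely many $K$, where $p>0$. Equation (5), for $\lceil pK\rceil$ points in $X$, bounds the same lower limit above by $C_d(\mathcal H^d(X)/p)^{1/d}$. Hence $p\le\mathcal H^d(X)/\mathcal H^d(\overline{\mathcal T})$. The portmanteau theorem gives weak convergence. ∎

*The semialgebraic case.* Let $d=\dim\mathcal T\ge1$. Then $\overline{\mathcal T}$ has positive $\mathcal H^d$ measure and is a finite union of Lipschitz images of $d$-dimensional cubes [6]. Placing these cubes apart gives a single Lipschitz parametrization.

For $y\in\mathcal T$ and $s>0$, compactness provides $y_s\in\mathcal T_s$ with $A_sy_s\le A_sy$. Every limit point of $y_s$ as $s\to0$ is at most $y$, and so equals $y$. By Lemma 8, the semialgebraic set $\bigcup_\kappa\mathcal T^\kappa$ is therefore dense in $\overline{\mathcal T}$. Its complement in $\overline{\mathcal T}$ has dimension less than $d$, and hence measure zero.

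### A.3 Upper bounds under a random augmentation

Define the *critical value* of a cube by

$$c(Q)=\sup\{s\ge0:Q\cap\mathcal T_s\ne\emptyset\},\qquad\sup\emptyset=-\infty.$$

We first find a small family of cubes, independent of $t$, whose critical values control both algorithms.

For $1\le\ell\le L$, let $\mathcal N_\ell(s)$ consist of the cubes of level $\ell$ at distance at most $5\Lambda2^{-\ell}$ from $\mathcal T_s$. Put $C_0=(10\Lambda+4)^m$. By volume, if at most $N$ cubes of level $\ell-1$ cover $\mathcal T_s$, then $|\mathcal N_\ell(s)|\le C_0N$.

Let $\mathcal N$ be the union, over all $\ell$ and all $s\ge0$, of those families $\mathcal N_\ell(s)$ that have at most $C_0N$ members. For fixed $\ell$ the families are nested, by Lemma 8. Therefore $|\mathcal N|\le B:=C_0NL$, and

$$\text{at most }N\text{ cubes of level }\ell-1\text{ cover }\mathcal T_t\quad\Longrightarrow\quad\mathcal N_\ell(t)\subseteq\mathcal N.\tag{6}$$

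Put $\gamma_0=\delta\sigma/(4B)$. By a union bound, the event

$$\mathcal E=\{\,|t-c(Q)|>\gamma_0\text{ for all }Q\in\mathcal N\,\}$$

has probability at least $1-2\gamma_0B/\sigma=1-\delta/2$.

*Proof of Theorem 6(1).* Run Algorithm 1 with the test $\mathrm{Probe}(Q,t,2m/\gamma_0)$. The cost is $\tilde O(K\gamma_0^{2-m})$, as required. We show by induction on $\ell$ that, on $\mathcal E$, no cube meeting $\mathcal T_t$ is declared empty.

If level $\ell$ is reached, at most $N$ retained cubes of level $\ell-1$ cover $\mathcal T_t$. By (6), a cube $Q$ of level $\ell$ that meets $\mathcal T_t$ belongs to $\mathcal N$. It has $c(Q)\ge t$, so on $\mathcal E$ it has $c(Q)>t+\gamma_0$. It therefore meets $\mathcal T_{t+\gamma_0}$, and by (4) it is not declared empty. Lemma 10 with $P'=P=\mathcal T_t$ completes the proof. ∎

*Proof of Theorem 6(2).* Run Algorithm 1 with Algorithm 2 as its test.

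**Part 1: correctness.** By (4), the answer "empty" implies $Q\cap\mathcal T_t=\emptyset$. A returned point lies in $\mathcal T_t$ and is within $\Lambda h$ of the point found in step 1. It is therefore a witness for $Q$. By Lemma 10, any output is a net.

**Part 2: termination.** Consider a round for a cube $Q$ of level $\ell$ that ends without an answer. Its cube $Q'$ meets $\mathcal T_{t-\gamma}$ and, by (4), misses $\mathcal T_{t+\gamma}$. Hence

$$|t-c(Q')|\le\gamma.\tag{7}$$

The witness of the parent of $Q$ is within $4\Lambda h$ of every point of $Q$. So $Q'$ is within $5\Lambda h$ of $\mathcal T_t$, and (6) gives $Q'\in\mathcal N$. The algorithm thus halts unless $t$ is one of finitely many critical values. On $\mathcal E$, every unanswered round has $\gamma>\gamma_0$.

**Part 3: cost.** A round costs $O(\gamma^{2-m}\log(2/\gamma))$ solves. There are at most $B$ first rounds, and $B\sigma^{2-m}\le\gamma_0^{2-m}$. Charge each later round to the pair $(Q',\gamma)$ of the preceding unanswered round. Each pair is charged $O(1)$ times, since $Q$ and $Q'$ have the same level and are within $\Lambda h$ of each other.

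Let $\nu(\gamma)$ count the cubes $Q'\in\mathcal N$ satisfying (7), and set

$$X=\sum_{\gamma=\sigma2^{-j}>\gamma_0,\ j\ge0}\nu(\gamma)\,\gamma^{2-m}.$$

On $\mathcal E$, the total cost is $O\big((\gamma_0^{2-m}+X)\log(1/\gamma_0)\big)$. Since $\mathbb E\,\nu(\gamma)\le2\gamma B/\sigma$ and $m\ge3$,

$$\mathbb EX\le\frac{2B}{\sigma}\,\gamma_0^{3-m}\log_2\frac{2\sigma}{\gamma_0}=\frac\delta2\,\gamma_0^{2-m}\log_2\frac{2\sigma}{\gamma_0}.$$

By Markov's inequality, $X\le\gamma_0^{2-m}\log_2(2\sigma/\gamma_0)$ with probability at least $1-\delta/2$. Intersecting this event with $\mathcal E$ proves the bound. ∎

*Proof of Theorem 7.* Put $M=\ln(1+\sqrt m/\varepsilon)>1$ and $\gamma=\tau\delta\sigma/M$. The function $\psi(s)=\ln(d^{\rm Pack}(\mathcal T_s)+\varepsilon)$ is nonincreasing, and its values lie in an interval of length $M$. Hence

$$\mathbb E[\psi(t)-\psi(t+\gamma)]=\frac1\sigma\left(\int_\sigma^{\sigma+\gamma}\psi-\int_{2\sigma}^{2\sigma+\gamma}\psi\right)\le\frac{\gamma M}{\sigma}=\tau\delta.$$

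By Markov's inequality, $\psi(t)-\psi(t+\gamma)\le\tau$ with probability at least $1-\delta$. In that case

$$d^{\rm Pack}(\mathcal T_{t+\gamma})\ge(1-\tau)d^{\rm Pack}(\mathcal T_t)-\varepsilon.$$

Run Algorithm 1 with the test $\mathrm{Probe}(Q,t,2m/\gamma)$, at cost $\tilde O(K\gamma^{2-m})$. By (4) and Lemma 10, its output $\mathbb S\subseteq\mathcal T_t$ satisfies $\mathrm{FD}(\mathbb S;\mathcal T_{t+\gamma})\le\tau d^{\rm Pack}(\mathcal T_t)+\varepsilon$. The second inequality in (2), applied to $\mathcal T_{t+\gamma}$, finishes the proof. ∎

### A.4 Lower bounds on the number of solves

**Lemma 12.** *Let $\mathcal Y_*$ and $\mathcal Y_x$, for $x$ in a finite set $J$, be instances, and let $W_x\subseteq\mathcal Y_*$ be pairwise disjoint. Assume the following.*

- *A permitted solve whose answer on $\mathcal Y_*$ lies outside $W_x$ has the same answer on $\mathcal Y_x$.*
- *No output is correct for two different instances $\mathcal Y_x$.*

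*Then, for uniformly random $x$, an algorithm succeeds on $\mathcal Y_x$ within $q$ solves with probability at most $(q+1)/|J|$.*

*Proof.* Fix the algorithm's random choices and run it on $\mathcal Y_*$ for at most $q$ solves. The answers meet at most $q$ of the sets $W_x$. For all other $x$, the run on $\mathcal Y_x$ is identical, and it succeeds for at most one of them. ∎

**A common construction.** Put $k=m-2$, $r=1/K$, $H=6ar$ and $R=\lfloor c_0K\rfloor$, where $c_0=c_0(m,a)>0$ is small. Define

$$\iota(w)=\Big(w_1,\dots,w_k,-\sum_iw_i,\,0\Big),\qquad E=\iota\big([0,6RH]\times[0,H]^{k-1}\big).$$

For an integer $n\ge3$, put $\eta=H/n$. Let $G\subseteq E$ be the union of the $2R$ *blocks*

$$\big\{\iota(3jHe_1+\eta w):w\in\{0,\dots,n-1\}^k\big\},\qquad 0\le j<2R.$$

Differences of points of $G$ have coordinate sum zero and lie in $\eta\mathbb Z^{m-1}\times\{0\}$. This gives two facts.

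- **(F1)** Distinct $x,x'\in G$ satisfy $\max_{i<m}(x_i'-x_i)\ge\eta$.
- **(F2)** If $x,x'$ lie in different blocks, then $|x'_1-x_1|>2H$, and so $\max_{i<m}(x_i'-x_i)>2H/m$.

The map $\iota$ sends a cube of side $r/m$ to a set of diameter at most $r$. Put $D=\lceil6am\rceil^k$. Each block splits into at most $D$ pieces of diameter at most $r$, and $E$ splits into at most $6RD$ such pieces.

Choose $c_0$ so that $6RD\le K/2$ and, for large $K$, all sets below lie in $[-\frac12,\frac12]^m$. A translation then places them in $[0,1]^m$ without changing distances or dominance relations.

*Proof of Theorem 3(2).* Take $n=\lfloor\kappa/8\rfloor$, with $\kappa$ large enough that $n\ge6am$. Then $m\eta\le r\le H$. For $x\in G$ and $\zeta\in\{\eta,H\}$, define the segment

$$W(x,\zeta)=\big\{x+\theta\,(-\eta/2,\dots,-\eta/2,\zeta):0<\theta\le1\big\}.$$

Call it *short* if $\zeta=\eta$ and *long* if $\zeta=H$. These segments are pairwise disjoint. Every point of a long segment is dominated by a point of the corresponding short one.

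Let $\mathcal Y_*$ be the union of $E$ and all segments, and let $\mathcal Y_x=\mathcal Y_*\setminus W(x,\eta)$. These sets are compact. We claim that the PF of $\mathcal Y_x$ is the connected set

$$P_x=E\cup W(x,H)\cup\bigcup_{x'\ne x}W(x',\eta),$$

and that all its points are $\kappa$-proper.

Let $y,y'\in P_x$, $v=y'-y$ and $\mu=\max_iv_i$. There are two cases.

- If $y,y'$ lie on different segments, (F1) gives $\mu\ge\eta/2$. Also $|\sum_iv_i|\le2H$.
- Otherwise $v=\iota(w)+\Delta\cdot(-\eta/2,\dots,-\eta/2,\zeta)$ for some $w$, $\Delta$ and $\zeta$, and $|\sum_iv_i|\le|\Delta|H$. If $\Delta\ge0$, then $\mu\ge v_m\ge\Delta\eta$. If $\Delta<0$, then $\mu\ge|\Delta|\eta/2$, because one of the first $m-1$ coordinates of $\iota(w)$ is nonnegative.

In both cases $|\sum_iv_i|\le4n\mu$, so $-v_i\le(4n+m)\mu\le\kappa\mu$ for every $i$. The properness inequality persists when $y'$ increases, and every point of $\mathcal Y_x\setminus P_x$ is dominated by a point of $P_x$. This proves the claim.

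Short segments have length at most $r$. So at most $K/2$ points of $E$ cover $E$ and the short segments with radius $2r$. The long segment has length at most $12ar$, and $\lceil12a\rceil\le K/2$ of its points cover it with radius $r$. Hence $d^{\rm FD}(P_x)\le2r$.

An $(a,1/K)$-accurate design therefore has FD at most $3ar=H/2$. The tip of $W(x,H)$ has last coordinate $H$, whereas points of $P_x\setminus W(x,H)$ have last coordinate at most $\eta<H/2$. So the design contains a point of $W(x,H)$. Such a point lies in no $P_{x'}$ with $x'\ne x$.

Deleting points other than the answer does not change the answer of any solve. Lemma 12 thus applies with $J=G$ and $W_x=W(x,\eta)$. It gives $q+1\ge Rn^k=\Omega_a(K\kappa^{m-2})$. ∎

*Proof of the lower bounds in Theorem 6.*

**Part 1: the instances.** Take $n=\lfloor R/(4\delta\sigma)\rfloor$, so that $4\delta\sigma\le R/n\le8\delta\sigma\le\sigma$. For $1\le j\le R$, put

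$$s_j=\sigma+(j-1)/n,\qquad I_j=[s_j,s_j+1/n).$$

These intervals are disjoint subsets of $[\sigma,2\sigma]$, and $t$ lies in one of them with probability at least $4\delta$.

Define the *$j$-lift* of $x\in G$ by $x^{\uparrow j}=x+HA_{-s_j}e_m$. Since $A_tx=x$,

$$A_tx^{\uparrow j}=x+He_m+\frac Hm\big(e^{t-s_j}-1\big)\mathbf 1.\tag{8}$$

Independently of $t$, choose $x^{(1)},\dots,x^{(R)}\in G$ uniformly at random subject to lying in distinct blocks. Delete these points from $G$. The *sparse instance* then adds the $j$-lift of $x^{(j)}$ for each $j$. The *dense instance* instead adds, for each $j$, the $j$-lifts of all points in the block of $x^{(j)}$, including $x^{(j)}$ itself.

**Part 2: an isolated target point.** Fix $t\in I_j$, and let $y$ be the $j$-lift of $x^{(j)}$. The coefficient of $\mathbf 1$ in (8) is nonnegative and at most $2H/(mn)<\eta$. We record three consequences.

- Each $x\in G$ $t$-dominates its own $j$-lift. By (F1), no other point of $G$ does.
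- Two distinct $j$-lifts have equal coordinate sums, so neither $t$-dominates the other.
- An $i$-lift from another block does not $t$-dominate $y$. The coefficients of $\mathbf 1$ in (8) differ by at most $(H/m)(e^{1/3}-e^{-1/3})<H/m$, and (F2) applies.

Thus, in either instance, $y\in\mathcal T_t$, and no other lift from its block lies in $\mathcal T_t$.

The last coordinate of $y$ is at least $2H/3$, so $\operatorname{dist}(y,G)\ge2H/3$. A lift of a point $x'$ in another block differs from $y$ by $x'-x^{(j)}$ plus a multiple of $\mathbf 1$. These two terms are orthogonal, so by (F2) the distance exceeds $2H$. Hence $y$ is at distance at least $2H/3$ from the rest of $\mathcal T_t$.

Either instance splits into at most $7RD\le K$ pieces of diameter at most $r$, so $d^{\rm FD}(\mathcal T_t)\le r$. An accurate design has FD at most $2ar=H/3$, and therefore contains $y$.

**Part 3: finding that point.** Keep $t\in I_j$ fixed and condition on $x^{(i)}$ for all $i\ne j$. By Part 2, no design is accurate for two values of $x^{(j)}$. We apply Lemma 12 with $W_x=\{x\}$.

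For arbitrary solves, use the dense instance and condition also on the block of $x^{(j)}$. Let $\mathcal Y_*$ be the instance with $x^{(j)}$ restored. It does not depend on the position of $x^{(j)}$ in its block, and each $\mathcal Y_x$ arises from it by deleting $x$. Here $|J|=n^k$.

For $t$-compliant solves, use the sparse instance. Let $\mathcal Y_*$ be the instance in which $x^{(j)}$ is neither deleted nor lifted. Then $\mathcal Y_x$ arises by replacing $x$ with a point that $x$ $t$-dominates. The new point comes after $x$ in every $t$-compliant order, so any answer other than $x$ is unchanged. Here $x^{(j)}$ is uniform on the $R+1$ unused blocks, so $|J|=(R+1)n^k$.

In either case, if $q+1\le|J|/2$, the algorithm fails with overall probability at least $4\delta\cdot\frac12>\delta$. By averaging, it does so on some fixed instance. Therefore $q+1>|J|/2$. Since $R=\Omega_a(K)$ and $n=\Omega_a(K/\delta\sigma)$, both lower bounds follow. ∎

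### A.5 Hardness for linear programs

*Proof of Theorem 5.* The PF of a polytope is connected [15]. Suppose $K$ balls of radius $r$ cover it. Its projection onto any line is then an interval of length at most $2Kr$. So $\operatorname{diam}\mathcal T\le2Kd^{\rm FD}(\mathcal T)$, which proves the first claim.

For hardness, take a 3-SAT formula with $n$ variables and three literals per clause. Put $\theta=16^{-n}/3$. We construct two polygons, each a projection of a polytope of polynomial description size.

**Part 1: a polygon that touches a parabola exactly when the formula is satisfiable.** Use variables $b,w\in[0,1]^n$. Give literals the values $b_i$ and $1-b_i$, and require each clause to have total value at least 1. Set $u_0=v_0=0$ and impose

$$u_i=\frac{u_{i-1}+3b_i}{4},\qquad v_i=\frac{v_{i-1}+6w_i+9b_i}{16},\qquad w_i\ge b_i+u_{i-1}-1.$$

All $u_i,v_i$ lie in $[0,1]$. Let $\Pi_1$ be the set of attainable pairs $(u_n,v_n)$. It is nonempty, since $b=\frac12\mathbf 1$ and $w=\mathbf 1$ are feasible.

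For $b,u\in[0,1]$, considering the cases $u\le1-b$ and $u\ge1-b$ shows that $bu-\max(0,b+u-1)\le b(1-b)$. Hence

$$\begin{aligned}16(v_i-u_i^2)&=v_{i-1}-u_{i-1}^2+6(w_i-b_iu_{i-1})+9b_i(1-b_i)\\&\ge v_{i-1}-u_{i-1}^2+3b_i(1-b_i).\end{aligned}$$

A satisfying assignment, with $w_i=b_iu_{i-1}$, gives a point $(u^*,u^{*2})\in\Pi_1$. If the formula is unsatisfiable, every feasible $b$ has a coordinate in $[\frac13,\frac23]$, since otherwise rounding $b$ would satisfy all clauses. In that case $v\ge u^2+2\theta$ throughout $\Pi_1$.

**Part 2: a polygon just above the parabola.** Let $\Pi_0$ consist of the pairs $(u,v)$ for which there are $g_0,\dots,g_{2n}$ with

$$g_0=u\in[0,1],\qquad 0\le g_i\le\min(2g_{i-1},\,2-2g_{i-1}),\qquad v=\theta+u-\sum_{i=1}^{2n}4^{-i}g_i.$$

Put $\phi(g)=g-g^2$. If $g_i$ takes its largest allowed value, then $4\phi(g_{i-1})=g_i+\phi(g_i)$. The right side is increasing on $[0,1]$, so in general $4\phi(g_{i-1})\ge g_i+\phi(g_i)$. Iterating gives

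$$v\ge u^2+\theta+16^{-n}\phi(g_{2n}),$$

with equality when every $g_i$ is maximal. Thus $v\ge u^2+\theta$ on $\Pi_0$. Moreover, for each $u\in[0,1]$, the polygon $\Pi_0$ has a point with $v\le u^2+2\theta$.

**Part 3: the linear program.** Let $(u,v,z)$ range over the convex hull of $\Pi_0\times\{0\}$ and $\Pi_1\times\{1\}$. This hull has an extended formulation of polynomial size [1]: scale the right-hand sides of the two systems by $1-z$ and $z$, and add their outputs. For a rational constant $0<\xi\le1/5$, minimize

$$f=\big(\xi u,\ \xi(v-3u+3),\ z\big)\in[0,1]^3.$$

The first two objectives range over a set of diameter at most $6\xi$.

Suppose the formula is unsatisfiable. Every point of $\Pi_1$ can be replaced by a point of $\Pi_0$ with the same $u$ and no larger $v$. By convexity of $\Pi_0$, every objective vector with $z>0$ is then dominated. Hence $\mathcal T\subseteq\{z=0\}$.

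Suppose it is satisfiable. Up to an additive constant, $v-2u^*u$ is a combination of $f_1$ and $f_2$ with positive coefficients. Its minimum is at most $-u^{*2}$ on $\Pi_1$ and at least $\theta-u^{*2}$ on $\Pi_0$. Its minimum over the slice at height $z$ is therefore affine and strictly decreasing in $z$. It follows that a minimizer in any slice is Pareto optimal. So $\mathcal T$ has points at every height in $[0,1]$, and

$$d^{\rm FD}(\mathcal T)\le\frac1{2K}+6\xi,\qquad d^{\rm Pack}(\mathcal T)\ge\frac1{K-1}.$$

A design inside $\{z=0\}$, however, has FD at least 1 and separation at most $6\xi$.

For the FD problem, choose $\xi$ with $a(\frac1{2K}+6\xi)<1$, which is possible because $a<2K$. For the packing problem, choose $\xi$ with $6\xi<\frac1{a(K-1)}$. In either case, a design in $\mathcal T$ with the required guarantee contains a point with $z>0$ if and only if the formula is satisfiable. ∎
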